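# Strong approximation for non-ergodic martingales of growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper couples high-frequency martingales of growing dimension with mixed Gaussian vectors in the Euclidean norm. The covariance matrix may remain random in the limit and may be driven by the same Brownian motion as the martingale. The summands are assumed to have six moments and to be conditionally uncorrelated with the Brownian increments. The coupling error is governed by how well volatility can be predicted from a coarse sample of the Brownian path. For Brownian functionals with nondegenerate covariance, we determine the worst-case error up to absolute constants, as a function of the dimension $m$, the sample size $n$ and the prediction errors. When the prediction error per coordinate is of order $(\text{mesh})^H$, the worst-case error vanishes if and only if $m=o(n^{\min\{1/2,\,2H/(1+2H)\}})$. As an application, we justify a series confidence band for the variance function of a diffusion observed over a fixed time span.

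*JEL classification:* C14, C22, C58

*Keywords:* High-frequency data; Leverage effect; Mixed normality; Stable convergence; Strong approximation; Uniform inference

## 1. Introduction

Many nonparametric procedures are built from a vector of sample moments whose length grows with the sample size. Such a vector has no weak limit. Inference therefore rests on a coupling, that is, on a Gaussian vector that lives on the same probability space and is close to the statistic. Yurinskii (1978) gave a coupling in the Euclidean norm for independent data, and Chernozhukov et al. (2013) and Belloni et al. (2015) based uniform series inference on it. Li and Liao (2020) carried both steps over to martingales and mixingales. Their theory is ergodic: the conditional covariance of the statistic must settle down to a non-random matrix.

High-frequency data on a fixed time span behave differently. The covariance is a functional of the volatility path and stays random however finely the path is sampled. In fixed dimension this is handled by the stable central limit theorem of Jacod (1997); see Theorem IX.7.28 of Jacod and Shiryaev (2003). Li and Liao (2020, footnote 6) pose as an open question the extension of their coupling to this non-ergodic setting.

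The obstacle is the leverage effect. One Brownian motion drives both the statistic and its covariance, so conditioning on volatility destroys the martingale property. Jacod's theorem avoids conditioning by using the asymptotic orthogonality of the statistic to every fixed martingale. That argument gives no rate, and it does not say how fast the dimension may grow.

We answer the question for arrays that have six moments and are conditionally uncorrelated with the Brownian increments, as centered even functions of those increments are. The starting point is to condition on a *skeleton*, the Brownian path recorded at every $k$th observation. The skeleton says a great deal about volatility and very little about the statistic. Section 2 turns this into a coupling on a general filtered space. Relative to the ergodic bound, the covariance now only has to be close to its conditional mean given the skeleton. The price is one extra term, typically of order $(m/k)^{1/2}\log k$ in dimension $m$.

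Our main result, in Section 3, is the exact cost of non-ergodicity. It concerns summands that are functionals of the current Brownian increment path, with a nondegenerate covariance. Let $\omega(k)$ bound the error in predicting these functionals from the skeleton. We prove that the worst-case coupling error, truncated at one, is of order

$$
1\wedge\Big\{\frac{m}{\sqrt n}+\sum_{k\ge m,\ k\text{ dyadic}}\Big(\frac mk\Big)^{1/2}\big(\omega(k)\wedge1\big)\Big\}.
\tag{1.1}
$$

The upper and lower bounds match up to absolute constants for every nondecreasing $\omega$. The first term is the optimal rate for independent data, and the sum is due to leverage.

Formula (1.1) has three consequences. Volatility that solves a Lipschitz stochastic differential equation allows $m=o(n^{1/2})$, just as independent data do. Volatility that is only as predictable as a rough process of index $H<1/2$ allows $m=o(n^{2H/(1+2H)})$ and, in the worst case, no more. Finally, smoothness of the volatility path in time cannot replace a condition on $\omega$, because our least favorable paths are infinitely differentiable.

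As an illustration, Section 4 shows that a series confidence band of the kind studied by Li and Liao (2020) is asymptotically exact for a variance function estimated from a fixed time span.

The paper is related to two strands of literature. The first concerns couplings. For independent data, Zhai (2018) and Bonis (2020) identified the rate $m/\sqrt n$. We use Zhai's lattice example, and our Lemma A1 follows the method of Bonis (2020) and Fang and Koike (2023). For martingales, see Belloni and Oliveira (2018), Cattaneo et al. (2025) and Fang et al. (2026); Cattaneo et al. (2026) develop higher-order couplings. The closest result is that of Cattaneo et al. (2025), which allows a Gaussian mixture whose covariance is known at time zero. We use it in the proof of Theorem 1.

The second strand concerns quantitative mixed normality. Yoshida (2013) and Nourdin et al. (2016) treat fixed dimension, and Koike (2019) treats rectangles and polytopes in high dimension. These papers assume Malliavin differentiability, which is not needed here. Jacod et al. (2021) couple studentized spot volatility estimators, from which volatility cancels locally.

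Several of our devices have precedents. Conditioning on Brownian endpoints is classical (Jeulin and Yor, 1979), and Mykland and Zhang (2009) freeze volatility on blocks. Comparison with an independent copy of the noise is the idea of decoupling (de la Peña and Giné, 1999), and our telescoping over resolutions resembles that of Giles (2008). To our knowledge, the non-ergodic couplings and the rate (1.1) are new.

Section 2 gives the baseline coupling, Section 3 the optimal rate and Section 4 the application. Section 5 concludes. The appendix contains all proofs.

*Notations.* We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_S$ for the spectral norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. For symmetric matrices, $\preceq$ is the semidefinite order and $A_+$ is the positive part. The letters $K$ and $c$ denote positive constants that may change from line to line. They are absolute, except in the examples and the application.

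## 2. Baseline result on non-ergodic coupling

Section 2.1 describes the setting. Section 2.2 presents a coupling that restricts dependence only through the total conditional covariance.

### 2.1. The setting

Let $W$ be a standard $d$-dimensional Brownian motion with respect to a countably generated filtration $(\mathcal F_t)_{t\ge0}$. Put $t_i=i/n$ and $\mathbb E_i=\mathbb E[\,\cdot\,|\mathcal F_{t_i}]$. The rescaled increment paths

$$
\xi_i(u)=\sqrt n\,\big(W_{(i-1+u)/n}-W_{(i-1)/n}\big),\qquad 0\le u\le1,
$$

are independent with Wiener law $\gamma$. We write $z_i=\xi_i(1)$.

Let $X_i$ be an $\mathcal F_{t_i}$-measurable random vector in $\mathbb R^m$ for $1\le i\le n$, and set

$$
S=\sum_{i=1}^nX_i,\qquad \Sigma=\sum_{i=1}^n\mathbb E_{i-1}[X_iX_i^\top].
$$

All of these objects, including $d$, may depend on $n$. Couplings are constructed on an extension of the probability space.

**Assumption 1.** For each $i$: (i) $\mathbb E_{i-1}[X_i]=0$ and $\mathbb E_{i-1}[X_iz_i^\top]=0$; (ii) $\mathbb E\|X_i\|^6\le(\nu/n)^3$, where $\nu\ge\max\{m,2\}$.

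Condition (i) is the exact form of the orthogonality to $W$ in Jacod's theorem. It holds for centered even functionals of $\xi_i$, such as the leading terms of realized covariances, power variations and ranges. In condition (ii), $\nu$ is typically a multiple of $m$.

For an integer $k\ge2$, the skeleton filtration is

$$
\mathcal G^k_t=\mathcal F_0\vee\sigma\big(W_{bk/n}:\ b\in\mathbb N,\ bk/n\le t\big),\qquad \mathcal G^k=\mathcal G^k_1 .
$$

### 2.2. Strong approximation for non-ergodic martingale difference arrays

Let $\Sigma^k=\mathbb E[\Sigma|\mathcal G^k]$ and $r(k)=\mathbb E\|\Sigma-\Sigma^k\|_S$.

**Theorem 1.** *Suppose that Assumption 1 holds. For every integer $k\ge2$ and every $x>0$, there is a random vector $\widetilde S$ whose conditional law given $\mathcal G^k$ is $\mathcal N(0,\Sigma^k)$, such that $\mathbb P(\|S-\widetilde S\|>x)\le K(\varepsilon/x)^{2/3}$, where*

$$
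\varepsilon=\big(m\,r(k)\big)^{1/2}+(\nu^5/n)^{1/6}+(\nu/k)^{1/2}\log k .
$$

**Comments.** (i) If $\mathcal F_0$ is trivial and $k\to\infty$, then $\Sigma^k=\mathbb E\Sigma$ and the last term disappears. What remains is the ergodic rate of Li and Liao (2020), in the form given by Cattaneo et al. (2025).

(ii) Suppose that $\nu\le Km$ and $r(k)\le K(k/n)^H$ for some $H>1/4$. Taking $k$ to be a power of $n$ slightly above $n^{1/5}$ gives $\varepsilon\to0$ whenever $m^5=o(n)$. This is the growth condition of the ergodic theory.

(iii) Only the total $\Sigma$ has to be predictable from the skeleton. The individual conditional variances may fluctuate rapidly, as they do for bipower variation.

## 3. The optimal rate

Theorem 1 uses a single skeleton and discards the part of $S$ that it reveals. Section 3.1 obtains a sharper bound by using all dyadic skeletons at once. Section 3.2 shows that this bound cannot be improved.

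### 3.1. Strong approximation for Brownian functionals

**Assumption 2.** $X_i=n^{-1/2}g_i(\xi_i)$, where $g_i$ is an $\mathcal F_{t_{i-1}}$-measurable random element of $L^2(\gamma;\mathbb R^m)$.

This is automatic when the filtration is generated by $\mathcal F_0$ and $W$. The kernel $g_i$ carries the volatility, and it need not be continuous in its argument.

Inference usually involves further random quantities, such as a design matrix. We collect them in a square-integrable random vector $Y$, and take $Y=0$ if there are none. Let $\mathbb K=\{2,4,8,\dots\}$. For $k\in\mathbb K$, put $g_i^k=\mathbb E[g_i|\mathcal G^k_{t_{i-1}}]$ and $Y^k=\mathbb E[Y|\mathcal G^k]$. The *skeleton coefficient* $\omega(k)\ge0$ is defined by

$$
\omega(k)^2=\frac1n\sum_{i=1}^n\mathbb E\int\|g_i-g_i^k\|^2d\gamma+\mathbb E\|Y-Y^k\|^2 .
$$

It is nondecreasing on $\mathbb K$. It plays the role of a mixingale coefficient, with resolution in place of lag.

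For example, let $Y=0$ and $g_i^{(j)}=\varphi_j(U^j_{t_{i-1}},\cdot)$, where the maps $u\mapsto\varphi_j(u,\cdot)\in L^2(\gamma)$ are uniformly Lipschitz. If $\|U^j_t-\mathbb E[U^j_t|\mathcal G^k_t]\|_2\le K(k/n)^H$ for all $j$ and $t\le1$, then

$$
\omega(k)\le Km^{1/2}(k/n)^H.
\tag{3.1}
$$

The Euler scheme gives $H=1/2$ for stochastic differential equations with Lipschitz coefficients. Volatility jumps are accommodated by placing the driving Poisson measure in $\mathcal F_0$. The process $\int_0^t(t-s)^{H-1/2}dW^{(1)}_s$ with $H<1/2$, which models rough volatility (Gatheral et al., 2018), has index $H$. To see this, drop the last two blocks and freeze the integrand on the others.

A random covariance may be singular with positive probability, so we localize. For $\lambda\in(0,1]$, let

$$
\Omega_\lambda=\{\Sigma\succeq\lambda I\},\qquad \bar\Sigma=\Sigma+\big(\lambda^{1/2}I-\Sigma^{1/2}\big)_+^2 ,
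$$

and note that $\bar\Sigma=\Sigma$ on $\Omega_\lambda$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $\lambda\in(0,1]$. There exist a copy $(\widetilde Y,\widetilde\Sigma)$ of $(Y,\bar\Sigma)$ and a vector $Z\sim\mathcal N(0,I_m)$, independent of that copy, such that*

$$
\mathbb E\Big[1_{\Omega_\lambda}\Big\{1\wedge\big(\|S-\widetilde\Sigma^{1/2}Z\|+\|\Sigma^{1/2}-\widetilde\Sigma^{1/2}\|+\|Y-\widetilde Y\|\big)\Big\}\Big]\le K\lambda^{-1/2}\delta_n,
$$

*where*

$$
\delta_n=\frac{\nu}{\sqrt n}+\sum_{k\in\mathbb K,\ k\ge\nu}\Big(\frac\nu k\Big)^{1/2}\big(\omega(k)\wedge1\big).
$$

**Comments.** (i) Each term of the sum is a product. The first factor is the size of the part of $S$ that the skeleton reveals. The second is the size of the part of volatility that the skeleton misses.

(ii) The independence of $Z$ from $(\widetilde Y,\widetilde\Sigma)$ is the finite-sample form of stable convergence. One cannot insist on $\widetilde\Sigma=\Sigma$, because the conditional variance of the last summand could encode the sum of all the earlier ones.

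(iii) The bound does not involve the number $d$ of Brownian motions. For fixed $\nu$, it tends to zero as soon as $\omega(k)\to0$ for each fixed $k$, so no rate condition is needed in fixed dimension.

### 3.2. A matching lower bound

We measure the distance of an array from mixed normality by

$$
\mathcal D=\inf\ \mathbb E\Big[1\wedge\big(\|S-\widetilde\Sigma^{1/2}Z\|+\|\Sigma^{1/2}-\widetilde\Sigma^{1/2}\|\big)\Big].
$$

The infimum is over all couplings in which $Z\sim\mathcal N(0,I_m)$ is independent of a positive semidefinite matrix $\widetilde\Sigma$, whose law is unrestricted.

For a nondecreasing $\bar\omega:\mathbb K\to[0,\infty)$, let $\mathcal C(m,n,\bar\omega)$ be the class of arrays that satisfy Assumptions 1 and 2 with $\nu=80m$, have $\Sigma\succeq I$ almost surely, and have $\omega\le\bar\omega$ when $Y=0$. The number 80 serves only to accommodate the examples in the proof.

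**Theorem 3.** *For all $m\ge2$, all $n\ge8$ and every nondecreasing $\bar\omega$,*

$$
\sup_{\mathcal C(m,n,\bar\omega)}\mathcal D\ \asymp\ 1\wedge\Big\{\frac m{\sqrt n}+\sum_{k\in\mathbb K,\ k\ge m}\Big(\frac mk\Big)^{1/2}\big(\bar\omega(k)\wedge1\big)\Big\},
$$

*where $\asymp$ means that the ratio lies between two positive absolute constants.*

Applied to the profile (3.1), the theorem gives the critical dimension.

**Corollary 1.** *Let $m\ge2$, $n\ge8$ and $\bar\omega(k)=m^{1/2}(k/n)^H$ with $H>0$. Up to constants that depend only on $H$, the supremum of $\mathcal D$ over $\mathcal C(m,n,\bar\omega)$ is the minimum of one and*

$$
\begin{cases}
m^{1/2+H}n^{-H}, & H<1/2,\\
mn^{-1/2}\log(e+n/m^2), & H=1/2,\\
mn^{-1/2}, & H>1/2.
\end{cases}
$$

*It tends to zero if and only if $m=o\big(n^{\min\{1/2,\,2H/(1+2H)\}}\big)$.*

**Comments.** (i) The leverage term is attained by the realized variance errors of $m$ assets. In the second half of the sample, the volatilities of some assets record the signs of coarse-scale errors made earlier on the others. They do so through an error-correcting code, so no small perturbation of $\Sigma$ erases the record.

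(ii) These volatility paths have derivatives of all orders, bounded uniformly in $m$ and $n$. Regularity in time therefore gives no uniform mixed normal approximation. This does not contradict Jacod's theorem, in which the model is fixed.

(iii) In the same example, $\Sigma^{-1/2}S$ is within $Km/\sqrt n$ of $\mathcal N(0,I_m)$ in Wasserstein distance. This follows by applying Lemma A1 to the assets with constant volatility, and then conditionally to the rest. For $H<1/2$ there is thus a range of dimensions in which the studentized vector is asymptotically standard normal, while mixed normality fails.

## 4. Application to uniform inference on a variance function

### 4.1. The model and the confidence band

Let $W$ generate the filtration, and let the $q$-dimensional process $U$ solve

$$
dU_t=b(U_t)\,dt+a(U_t)\,dW_t
$$

from a non-random initial value. The model does not change with $n$. At times $t_0,\dots,t_n$ we observe a log price $U^{(1)}$ and a state variable $V=U^{(q)}$. Writing $\sigma(u)$ for the first row of $a(u)$, we suppose that the spot variance is $\|\sigma(u)\|^2=h(u^{(q)})$.

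The goal is a confidence band for $h$ on $\mathcal X=[0,1]$. Pointwise inference in the scalar case goes back to Florens-Zmirou (1993). The design is non-ergodic, since the distribution of the regressor converges to the random occupation measure of $V$.

Let $P(x)$ be a vector of $m$ approximating functions with $\|P(x)\|\le\zeta_n$ on $\mathcal X$. We taper at the boundary with the weight $w(x)=\min\{1,4\zeta_n^2\operatorname{dist}(x,\mathbb R\setminus\mathcal X)\}$. Let $P_i$ and $w_i$ be the values at $V_{t_{i-1}}$, taken to be zero off $\mathcal X$. With $y_i=n(U^{(1)}_{t_i}-U^{(1)}_{t_{i-1}})^2$, define

$$
Q=\frac1n\sum_iw_i^2P_iP_i^\top,\qquad \hat b=Q^{-1}\frac1n\sum_iw_i^2P_iy_i,\qquad \widehat\Sigma=\frac2{3n}\sum_iw_i^4y_i^2P_iP_i^\top .
$$

Set $\hat h(x)=P(x)^\top\hat b$ and $\hat s(x)=\|\widehat\Sigma^{1/2}Q^{-1}P(x)\|$. The following procedure adapts Algorithm 1 of Li and Liao (2020).

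**Algorithm 1** (*Confidence band for the variance function*).

Step 1. Simulate $\sup_{x\in\mathcal X}|P(x)^\top Q^{-1}\widehat\Sigma^{1/2}Z^*|/\hat s(x)$ with $Z^*\sim\mathcal N(0,I_m)$, holding the data fixed.

Step 2. Let $cv$ be the $1-\alpha$ quantile of its conditional distribution.

Step 3. Report $\hat h(x)\pm n^{-1/2}cv\,\hat s(x)$. If $Q$ or $\widehat\Sigma$ is singular, report the real line. □

### 4.2. Asymptotic validity

**Assumption 3.** (i) The functions $a$ and $b$ are bounded and Lipschitz. The function $h$ has two bounded continuous derivatives and is positive on $\mathcal X$. (ii) $\int_{\mathcal X}PP^\top dx=I$, $\inf_{\mathcal X}\|P\|\ge c$, and $P$ is Lipschitz on $\mathcal X$ with constant $K\zeta_n^3$. (iii) There are vectors $b_n^*$ with $\sup_{\mathcal X}|h-P^\top b_n^*|=o((n\log n)^{-1/2})$. (iv) $m\to\infty$ and $m\zeta_n^8(\log n)^3=o(n)$.

Condition (ii) holds with $\zeta_n\asymp m$ for Legendre polynomials. It holds with $\zeta_n\asymp m^{1/2}$ for trigonometric series and for orthonormalized continuous splines with equally spaced knots. In the latter cases, condition (iv) reads $m^5(\log n)^3=o(n)$.

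The function can be estimated only where the state spends time. Let $\Omega^*$ be the event that the occupation measure of $(V_t)_{t\le1}$ has a density on $\mathcal X$ that is bounded above and away from zero. The bounds may depend on the path.

**Theorem 4.** *Under Assumption 3, for every $\alpha\in(0,1)$ and every event $E\in\mathcal F_1$ with $E\subseteq\Omega^*$,*

$$
\mathbb P\big(\{\text{the band covers }h(x)\text{ for all }x\in\mathcal X\}\cap E\big)\to(1-\alpha)\,\mathbb P(E).
$$

**Comment.** Coverage is asymptotically exact conditionally on any fixed event of positive probability within $\Omega^*$. The correlation between price and state is unrestricted.

## 5. Conclusion

We have extended Euclidean couplings of growing dimension to non-ergodic high-frequency arrays that are orthogonal to the driving Brownian motion. For Brownian functionals with six moments and nondegenerate covariance, the skeleton coefficient determines the worst-case error up to constants. The optimality is over classes of models, and a particular model may tolerate a larger dimension. Statistics built from overlapping increments are covered by Theorem 1, whose rate we do not claim to be optimal.

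## Appendix A. Proofs

We use three standard facts.

- **(F1)** (Mehler's formula.) Let $z$ and $z'$ be jointly Gaussian standard normal vectors with cross-covariance $\rho I$. Conditioning a function of $z$ on $z'$ multiplies its Hermite coefficients of degree $j$ by $\rho^j$.
- **(F2)** (Araki and Yamagami, 1981.) For centered random vectors, $\|\mathrm{Var}(U)^{1/2}-\mathrm{Var}(U')^{1/2}\|\le\sqrt2\,\|U-U'\|_2$.
- **(F3)** If $A,B$ are symmetric and $\varphi$ is $L$-Lipschitz on an interval containing their spectra, then $\|\varphi(A)-\varphi(B)\|\le L\|A-B\|$. If $A\succeq\lambda I$ and $B\succeq0$, then $\|A^{1/2}-B^{1/2}\|\le\lambda^{-1/2}\|A-B\|$.

We write $\mathcal W_1$ for the Wasserstein distance of order one.

### A.1. Proof of Theorem 1

We use the Euclidean case of Corollary 2.2 of Cattaneo et al. (2025; numbering of the arXiv version). Let $X_i'$ be martingale differences in $\mathbb R^m$ for a countably generated filtration $(\mathcal H_i)$, with conditional covariances $V_i'$. Let $A\succeq0$ be $\mathcal H_0$-measurable. For each $x>0$ there is a vector $T$ with conditional law $\mathcal N(0,A)$ given $\mathcal H_0$ such that

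$$
\mathbb P\Big(\Big\|\sum_iX_i'-T\Big\|>x\Big)\le K\Big(\frac{m\sum_i\mathbb E\|X_i'\|^3}{x^3}\Big)^{1/3}+K\Big(\frac{m\,\mathbb E\|\sum_iV_i'-A\|_S}{x^2}\Big)^{1/3}.
\tag{A.1}
$$

If $\nu^2>n$, then $\varepsilon\ge\nu^{1/2}$ and Markov's inequality proves the theorem for any coupling. So assume $\nu^2\le n$.

Let $\mathcal H_i=\mathcal F_{t_i}\vee\mathcal G^k_\infty$ and $D_i=\mathbb E[X_i|\mathcal H_{i-1}]$. Split the indices into consecutive blocks of length $k$. If the block containing $i$ ends at $e$, put $l_i=e-i+1$ and $\bar z_i=l_i^{-1/2}(z_i+\dots+z_e)$. By independence of the Brownian increments,

$$
D_i=\mathbb E\big[\,\mathbb E[X_i|\mathcal F_{t_{i-1}},z_i]\ \big|\ \mathcal F_{t_{i-1}},\bar z_i\big].
$$

By Assumption 1(i), the inner expectation has no Hermite terms in $z_i$ of degree zero or one. Hence (F1) gives $\|D_i\|_2\le\|X_i\|_2/l_i$.

Each $D_i$ is $\mathcal F_{t_e}$-measurable and satisfies $\mathbb E_{i-1}D_i=0$, so the block sums of the $D_i$ are orthogonal. In a block that contains $l$ indices not exceeding $n$, we have $\sum_i1/l_i\le(l/k)(1+\log k)$. Therefore

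$$
\max\Big\{\Big\|\sum_iD_i\Big\|_2^2,\ \sum_i\|D_i\|_2^2\Big\}\le\sum_{\text{blocks }B}\Big(\sum_{i\in B}\|D_i\|_2\Big)^2\le\frac\nu k(1+\log k)^2 .
$$

Take independent random signs $s_i$, adjoin $s_1,\dots,s_i$ to $\mathcal H_i$, and put $X_i'=X_i-D_i+s_iD_i$. These are martingale differences with $V_i'=\mathbb E[X_iX_i^\top|\mathcal H_{i-1}]$, and $\|S-\sum_iX_i'\|_2\le K(\nu/k)^{1/2}\log k$.

Both $\sum_iX_iX_i^\top-\sum_iV_i'$ and $\sum_iX_iX_i^\top-\Sigma$ are sums of martingale differences, each in its own filtration. Each has $L_2$ norm at most $\nu/\sqrt n$. Thus $\mathbb E\|\sum_iV_i'-\Sigma^k\|_S\le r(k)+2\nu/\sqrt n$. Moreover, $\sum_i\mathbb E\|X_i'\|^3\le K\nu^{3/2}n^{-1/2}$.

Apply (A.1) at $x/2$ with $A=\Sigma^k$. Since $m\le\nu$ and $\nu^2\le n$, we have $(m\nu)^{1/2}n^{-1/4}\le(\nu^5/n)^{1/6}$. Chebyshev's inequality for $S-\sum_iX_i'$ completes the proof. □

### A.2. A Wasserstein bound for independent vectors

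**Lemma A1.** *Let $T=G+\sum_bM_b$ be a finite sum of independent centered vectors, with $G$ Gaussian. Put $\tau=\sum_b\mathbb E\|M_b\|^2$ and $\beta=\sum_b\mathbb E\|M_b\|^6$. For any $A\succeq\lambda I$,*

$$
\mathcal W_1\big(T,\mathcal N(0,A)\big)\le K\lambda^{-1/2}\big\{\|\mathrm{Var}(T)-A\|+(\tau\beta)^{1/4}\big\}.
$$

*Proof.* Let $\Lambda=(\lambda^{1/2}I-\mathrm{Var}(T)^{1/2})_+$. By (F3),

$$
\|\Lambda\|\le\|\mathrm{Var}(T)^{1/2}-A^{1/2}\|\le\lambda^{-1/2}\|\mathrm{Var}(T)-A\|.
$$

Adding an independent $\mathcal N(0,\Lambda^2)$ vector to $G$ moves $T$ by at most $\|\Lambda\|$ in $\mathcal W_1$, and makes its covariance at least $\lambda I/2$. By the triangle inequality, it suffices to treat the case $\mathrm{Var}(T)=A$.

Let $T_s=T+sA^{1/2}Z$, with $Z$ an independent standard normal vector. Differentiating $\mathbb Ef(T_s/\sqrt{1+s^2})$ in $s$, for smooth 1-Lipschitz $f$, gives

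$$
\mathcal W_1\big(T,\mathcal N(0,A)\big)\le\int_0^\infty(1+s^2)^{-3/2}\big\|\mathbb E[sT-A^{1/2}Z\,|\,T_s]\big\|_2\,ds.
\tag{A.2}
$$

Fix $s$. Let $M_b'$ be independent copies of the $M_b$, and define

$$
N_b=M_b'-M_b,\quad u_b=A^{-1/2}N_b/s,\quad I_b=1\{\|u_b\|\le1\},\quad L_b=e^{u_b^\top Z-\|u_b\|^2/2}.
$$

For bounded $\varphi$, shifting $Z$ by $u_b$ and then exchanging $M_b$ with $M_b'$ shows that

$$
\mathbb E[N_bI_bL_b\varphi(T_s)]=\mathbb E[N_bI_b\varphi(T_s+N_b)]=-\mathbb E[N_bI_b\varphi(T_s)].
$$

So $\mathbb E[N_bI_b(1+L_b)|T_s]=0$. Also $\mathbb E[N_b|T_s]=-\mathbb E[M_b|T_s]$. The Gaussian vector $sG-\mathrm{Var}(G)A^{-1/2}Z$ is uncorrelated with $G+sA^{1/2}Z$, and hence independent of $T_s$. These three facts give

$$
\mathbb E[sT-A^{1/2}Z|T_s]=s\,\mathbb E[\Psi|T_s],\qquad \Psi=\sum_b\Big(\Phi_b-\tfrac12\mathbb E[N_bu_b^\top]Z\Big),
$$

where $\Phi_b=\frac12N_bI_b(L_b-1)-N_b(1-I_b)$.

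Given $Z$, the $\Phi_b$ are independent. Since $\mathbb E[(L_b-1)^2|u_b]=e^{\|u_b\|^2}-1$,

$$
s^2\,\mathbb E\|\Psi-\mathbb E[\Psi|Z]\|^2\le s^2\sum_b\mathbb E\big[\|N_b\|^2\|u_b\|^2\big]\le K\lambda^{-1}(\tau\beta)^{1/2}.
$$

Next expand $\mathbb E[\Psi|Z]$ in Hermite polynomials. The terms of even degree vanish because $N_b$ is symmetric. The term of degree one has squared norm $\frac14\|\sum_b\mathbb E[(1-I_b)N_b\otimes u_b]\|^2$. The term of degree $j\ge3$ has squared norm $\frac1{4j!}\|\sum_b\mathbb E[I_bN_b\otimes u_b^{\otimes j}]\|^2$.

Because $\sum_b\mathbb E[u_bu_b^\top]\preceq2s^{-2}I$, the Cauchy–Schwarz inequality gives

$$
\Big\|\sum_b\mathbb E[B_b\otimes u_b]\Big\|^2\le2s^{-2}\sum_b\mathbb E\|B_b\|^2
$$

for any random tensors $B_b$. Applying this in each degree yields

$$
s^2\,\mathbb E\|\mathbb E[\Psi|Z]\|^2\le K\sum_b\mathbb E\big[\|N_b\|^2(1\wedge\|u_b\|^4)\big]\le K\min\{\tau,\ \beta\lambda^{-2}s^{-4}\}.
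$$

The square root of the last minimum has integral $2\lambda^{-1/2}(\tau\beta)^{1/4}$ over $s>0$. Substituting both bounds in (A.2) proves the lemma. □

### A.3. Proof of Theorem 2

*Step 1: pair sums.* Let $\mathcal V$ be the space of sequences $v=(v_1,\dots,v_n)$ in $L^2(\gamma;\mathbb R^m)$ such that $\mathbb E[v_i(\xi_i)]=0$ and $\mathbb E[v_i(\xi_i)z_i^\top]=0$. Equip it with the norm given by $\|v\|_{\mathcal V}^2=n^{-1}\sum_i\int\|v_i\|^2d\gamma$, and set $v_i=0$ for $i>n$. The random sequences $g$ and $g^k$ take values in $\mathcal V$. By Jensen's inequality, the array built from $g^k$ also satisfies Assumption 1(ii).

Let $\eta_b=(z_{2b-1}+z_{2b})/\sqrt2$. For non-random $v\in\mathcal V$, define

$$
S(v)=n^{-1/2}\sum_iv_i(\xi_i),\qquad R(v,\eta)=\sum_b\phi_b(\eta_b),
$$

where $\phi_b(y)=n^{-1/2}\mathbb E[v_{2b-1}(\xi_{2b-1})+v_{2b}(\xi_{2b})\,|\,\eta_b=y]$. Both are linear in $v$. Here and below, random kernels are substituted for $v$ after the expectations have been computed.

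Put $\Sigma(v)=\mathrm{Var}\,S(v)$, so that $\Sigma=\Sigma(g)$. Each $\phi_b$ has only Hermite terms of degree $j\ge2$. For such $j$ we have $2^{-j}\le1/4$ and $j2^{-j}\le1/2$. Hence (F1) with $\rho=2^{-1/2}$ gives

$$
\mathrm{Var}\,R(v,\eta)\preceq\tfrac12\Sigma(v),\qquad \mathbb E\nabla\phi_b(\eta_b)=0,\qquad \sum_b\mathbb E\|\nabla\phi_b(\eta_b)\|^2\le\|v\|_{\mathcal V}^2 .
\tag{A.3}
$$

Define $\Lambda(v)=(\lambda^{1/2}I-\Sigma(v)^{1/2})_+$ and

$$
\bar\Sigma(v)=\Sigma(v)+\Lambda(v)^2,\qquad C(v)=\bar\Sigma(v)-\mathrm{Var}\,R(v,\eta),\qquad J(v)=\big(C(v)-\lambda I/8\big)^{1/2}.
$$

We have $\bar\Sigma(v)\succeq\lambda I/2$ and, by (A.3), $C(v)\succeq\lambda I/4$.

Let $Z'$ be a standard normal vector independent of everything else. Then $\bar\Sigma(v)$ is the covariance of $S(v)+\Lambda(v)Z'$, and $C(v)$ is the covariance of $S(v)-R(v,\eta)+\Lambda(v)Z'$. The function $x\mapsto(x^2-\lambda/8)^{1/2}$ is $\sqrt2$-Lipschitz on $[\lambda^{1/2}/2,\infty)$. So (F2) and (F3) show that $\Lambda$, $\bar\Sigma^{1/2}$ and $J$ are Lipschitz on $\mathcal V$ with absolute constants.

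*Step 2: redrawing the skeleton.* Fix $k\in\mathbb K$ and group the pairs into consecutive blocks $B$ of $l=k/2$ pairs. Let $\bar\eta_B=l^{-1/2}\sum_{b\in B}\eta_b$, and let $\bar\eta_B'$ be fresh independent standard normal vectors. Put

$$
\eta^k_b=\eta_b+l^{-1/2}(\bar\eta_B'-\bar\eta_B),\qquad b\in B .
$$

Gaussian deviations from a block mean are independent of that mean. Hence $\eta^k$ has the law of $\eta$ and is independent of $\mathcal G^k_\infty$.

Let $v$ be a random element of $\mathcal V$ such that each $v_i$ is $\mathcal G^k_{t_{i-1}}$-measurable. We claim that

$$
\|R(v,\eta)\|_2^2=\|R(v,\eta^k)\|_2^2\le\mathbb E\|v\|_{\mathcal V}^2,\qquad \|R(v,\eta)-R(v,\eta^k)\|_2^2\le\frac4k\,\mathbb E\|v\|_{\mathcal V}^2 .
\tag{A.4}
$$

The kernels in a block are determined by $\mathcal F_0$ and the earlier blocks. The block contributions to all three sums are therefore martingale differences, and it suffices to treat one block with non-random kernels. The first claim then follows from (A.3).

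For the second, apply the Gaussian Poincaré inequality in $\bar\eta_B$, holding the deviations fixed:

$$
\mathbb E\Big\|\sum_{b\in B}\big(\phi_b(\eta_b)-\phi_b(\eta_b^k)\big)\Big\|^2\le\frac2l\,\mathbb E\Big\|\sum_{b\in B}\nabla\phi_b(\eta_b)\Big\|^2=\frac4k\sum_{b\in B}\mathbb E\|\nabla\phi_b(\eta_b)\|^2 .
$$

The equality holds because the gradients are independent and centered. This proves (A.4).

*Step 3: Gaussian smoothing from the finest scale.* The theorem is trivial if $\delta_n\ge1/2$, so assume $\delta_n<1/2$. Let $k_0$ be the smallest element of $\mathbb K$ with $k_0\ge\nu$. Then $k_0\le2\nu$, which implies $\omega(k_0)\le\sqrt2\,\delta_n<1$.

Let $f(y,A,s)$ be 1-Lipschitz for the sum of the three norms. We shall prove that

$$
\big|\mathbb Ef(Y,\bar\Sigma^{1/2},S+\Lambda(g)Z')-\mathbb Ef(Y,\bar\Sigma^{1/2},\bar\Sigma^{1/2}Z')\big|\le K\lambda^{-1/2}\delta_n .
\tag{A.5}
$$

Martingale orthogonality gives $\|S-S(g^{k_0})\|_2\le\omega(k_0)$. By Step 1, replacing $(Y,g)$ with $(Y^{k_0},g^{k_0})$ changes each expectation in (A.5) by at most $K\omega(k_0)$. We make this replacement.

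For $\theta=(y,A,J)$ and independent standard normal vectors $Z_1,Z_2$, define

$$
F(\theta,s)=\mathbb Ef\big(y,A,s+JZ_1+(\lambda/8)^{1/2}Z_2\big).
$$

This function is 1-Lipschitz. Its gradient in $s$ is $(8/\lambda)^{1/2}\mathbb E[Z_2f(\cdots)]$. Testing against unit vectors shows that $\nabla_sF$ is $(8/\lambda)^{1/2}$-Lipschitz in $(\theta,s)$. Put $\theta^k=(Y^k,\bar\Sigma(g^k)^{1/2},J(g^k))$.

Now condition on $\mathcal H=\mathcal F_0\vee\sigma(\eta)$. This fixes $Y^{k_0}$, $g^{k_0}$ and $R(g^{k_0},\eta)$. The remainder $S(g^{k_0})-R(g^{k_0},\eta)$ is a sum of conditionally independent centered vectors $M_b$, one for each pair, and $\mathbb E\|M_b\|^6\le K(\nu/n)^3$.

Let $\widehat C$ be the conditional covariance of $\sum_bM_b+\Lambda(g^{k_0})Z'$. The matrix $\mathbb E[M_bM_b^\top|\mathcal H]$ depends only on $\eta_b$ and on kernels determined by $\mathcal F_0,\eta_1,\dots,\eta_{b-1}$. Integrating out $\eta_b$ gives the contribution of pair $b$ to $C(g^{k_0})$. Hence $\widehat C-C(g^{k_0})$ is a sum of martingale differences, and

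$$
\|\widehat C-C(g^{k_0})\|_2^2\le\sum_b\mathbb E\|M_b\|^4\le K\nu^2/n .
$$

Apply Lemma A1 conditionally with $A=C(g^{k_0})$, and take expectations using Hölder's inequality. The first expectation in (A.5) is then within $K\lambda^{-1/2}\delta_n$ of $\mathbb EF(\theta^{k_0},R(g^{k_0},\eta))$.

Let $\eta^*$ be a copy of $\eta$ independent of everything else. Given $\mathcal H$, the vector $R(g^{k_0},\eta^*)+C(g^{k_0})^{1/2}Z'$ is a sum of independent centered vectors with covariance $\bar\Sigma(g^{k_0})$. By Lemma A1 again, the second expectation in (A.5) is within $K\lambda^{-1/2}\delta_n$ of $\mathbb EF(\theta^{k_0},R(g^{k_0},\eta^*))$.

It remains to bound $\Delta_{k_0}$, where

$$
\Delta_k=\mathbb EF\big(\theta^k,R(g^k,\eta)\big)-\mathbb EF\big(\theta^k,R(g^k,\eta^*)\big).
$$

*Step 4: telescoping over resolutions.* The variables $\theta^k,g^k,\theta^{2k},g^{2k}$ are all $\mathcal G^k_\infty$-measurable. We may therefore replace $\eta^*$ by the same sequence $\eta^k$ in both $\Delta_k$ and $\Delta_{2k}$. In particular, (A.4) gives

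$$
|\Delta_k|\le2(\nu/k)^{1/2}.
\tag{A.6}
$$

Write $s_1=R(g^k,\eta)$ and $s_1'=R(g^k,\eta^k)$, and define $s_0,s_0'$ in the same way from $g^{2k}$. Then

$$
\Delta_k-\Delta_{2k}=\mathbb E\big[F(\theta^k,s_1)-F(\theta^k,s_1')-F(\theta^{2k},s_0)+F(\theta^{2k},s_0')\big].
$$

Express each of the two differences as the integral of $\nabla_sF$ along a segment. The expression in brackets is then bounded in absolute value by

$$
\|(s_1-s_0)-(s_1'-s_0')\|+(8/\lambda)^{1/2}\|s_0-s_0'\|\big(\|\theta^k-\theta^{2k}\|+\|s_1-s_0\|+\|s_1'-s_0'\|\big).
$$

Apply (A.4) to $v=g^k-g^{2k}$ and to $v=g^{2k}$, and use $\|\theta^k-\theta^{2k}\|_2\le K\omega(2k)$. The Cauchy–Schwarz inequality yields

$$
|\Delta_k-\Delta_{2k}|\le K\lambda^{-1/2}(\nu/k)^{1/2}\omega(2k).
\tag{A.7}
$$

Sum (A.7) over $k=k_0,2k_0,\dots$ as long as $\omega(2k)\le1$. At the first $k$ for which this fails, use (A.6). If it never fails, (A.6) shows that $\Delta_k\to0$. In either case $|\Delta_{k_0}|\le K\lambda^{-1/2}\delta_n$, which proves (A.5).

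By Kantorovich duality, the two triples in (A.5) can be coupled with expected distance at most $K\lambda^{-1/2}\delta_n$. This coupling can be realized on an extension of the original space. On $\Omega_\lambda$ we have $\Lambda(g)=0$ and $\bar\Sigma=\Sigma$, and the theorem follows. □

### A.4. Proofs of Theorem 3 and Corollary 1

The upper bound is Theorem 2 with $\lambda=1$ and $\nu=80m$. For the lower bound we give one array for each of the two terms.

*Step 1: the term $m/\sqrt n$.* Let $X_i$ be $\ell=(m/n)^{1/2}$ times one of the $2m$ signed coordinate vectors, chosen uniformly as a function of $|z_i^{(1)}|$. This array belongs to the class, with $\Sigma=I$ and $\omega=0$. Its sum lies in $\ell\mathbb Z^m$.

Independence and Jensen's inequality give $\mathbb E[1\wedge\|(\widetilde\Sigma^{1/2}-I)Z\|]\le\mathbb E[1\wedge\|\widetilde\Sigma^{1/2}-I\|]$. Hence $2\mathcal D\ge\mathbb E[1\wedge\operatorname{dist}(Z,\ell\mathbb Z^m)]$.

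Each coordinate of $Z$ is at least $c(\ell\wedge1)$ away from $\ell\mathbb Z$ with probability at least $1/2$. So, with probability at least $1/2$, this holds for at least half of the coordinates. Thus $\mathcal D\ge c(1\wedge m/\sqrt n)$.

*Step 2: selecting the scales.* Let $u(k)=\bar\omega(k)\wedge1$, and let $n_0$ be the largest power of two not exceeding $n/2$. The terms with $k>n_0$ sum to at most $K(m/n)^{1/2}$ and are covered by Step 1.

Among the $k\in\mathbb K\cap[m,n_0]$, let $k_1$ be the first with $u(k)>0$. If there is none, we are done. Recursively, let $k_{l+1}$ be the first with $u(k)\ge8u(k_l)$. Writing $u_l=u(k_l)$, we have

$$
\sum_{j<l}u_j\le u_l/7,\qquad \sum_{k\in\mathbb K\cap[m,n_0]}(m/k)^{1/2}u(k)\le K\sum_l(m/k_l)^{1/2}u_l .
\tag{A.8}
$$

*Step 3: the array.* Let $d=m$, $m'=\lceil m/2\rceil$ and $r=\max\{1,\lfloor m'/8\rfloor\}$. Then $m/32\le r\le m-m'$. There is a map $\pi:\{-1,1\}^r\to\{0,1\}^{m'}$ whose values at distinct points differ in at least $m'/8$ coordinates. This is obvious for $r=1$, and otherwise it is the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9).

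For each $l$, split $\{1,\dots,n_0\}$ into $N_l=n_0/k_l$ blocks $B$ of length $k_l$. For $j\le r$, let $\chi_{B,j}$ be $k_l^{-1/2}$ times the difference between the sums of $z_i^{(j)}$ over the two halves of $B$. Define

$$
V_{l,j}=\sum_B(\chi_{B,j}^2-1),\qquad T_l=(\operatorname{sign}V_{l,j})_{j\le r},\qquad e(T)=\frac1{10\sqrt{m'}}\sum_lu_l\,\pi(T_l).
$$

We regard $e(T)$ as a vector in $\mathbb R^m$ whose first $m-m'$ coordinates are zero.

Fix a smooth $\psi:[0,1]\to[0,1]$ that vanishes on $[0,1/2]$ and equals one on $[3/4,1]$. The function

$$
\varphi(a)=\Big(\frac2n\sum_i\big(1+a\psi(t_{i-1})\big)^2\Big)^{1/2},\qquad a\ge0,
$$

is convex, with $\varphi(0)=\sqrt2$ and $\varphi'(0)\ge\sqrt2/8$. Its inverse is therefore 6-Lipschitz. Let $a_j=\varphi^{-1}(\sqrt2+e^{(j)}(T))\in[0,1]$, and set

$$
X_i^{(j)}=n^{-1/2}\big(1+a_j\psi(t_{i-1})\big)\big((z_i^{(j)})^2-1\big).
$$

The signs are known at time $1/2$, so the weights are predictable. The sixth central moment of a $\chi^2_1$ variable is 6040, so Assumptions 1 and 2 hold with $\nu=80m$. By construction,

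$$
\Sigma^{1/2}=A(T):=\sqrt2\,I+\operatorname{diag}e(T).
$$

If $k\in\mathbb K$ and $k<k_l$, then $T_l$ is $\mathcal G^k_{1/2}$-measurable. Dropping from $e(T)$ the terms with $k_l\le k$ thus gives kernels adapted to the skeleton. It follows that

$$
\omega(k)\le\frac{6\sqrt2}{10}\sum_{k_l\le k}u_l\le\frac{6\sqrt2}{10}\cdot\frac87\,u(k)\le\bar\omega(k).
$$

The array belongs to $\mathcal C(m,n,\bar\omega)$.

*Step 4: a test function.* Fix $\kappa\in(0,1]$, and let $s_{[r]}$ denote the first $r$ coordinates of $s$. For each sign configuration $t=(t_l)_l$, set

$$
f(A(t),s)=\sum_lu_l\sin\big(\kappa r^{-1/2}t_l^\top s_{[r]}\big).
$$

Suppose that $l$ is the largest index at which $t$ and $t'$ differ. By (A.8),

$$
\|A(t)-A(t')\|\ge\frac{u_l}{10}\Big(\frac1{\sqrt8}-\frac17\Big)\ge\frac{u_l}{50},\qquad |f(A(t),s)-f(A(t'),s)|\le\frac{16}7u_l .
$$

So $f$ is well defined, bounded by 2, odd in $s$, and Lipschitz with an absolute constant. Extend it to all pairs $(A,s)$ with the same Lipschitz constant, truncate it to $[-2,2]$, and take its odd part in $s$. These operations preserve the original values.

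Whenever $Z$ is independent of $\widetilde\Sigma$, symmetry gives $\mathbb Ef(\widetilde\Sigma^{1/2},\widetilde\Sigma^{1/2}Z)=0$. Consequently,

$$
K\mathcal D\ge\mathbb Ef(\Sigma^{1/2},S)=\sum_lu_l\,\mathbb E\sin\big(\kappa r^{-1/2}T_l^\top S_{[r]}\big).
\tag{A.9}
$$

Fix $l$ and put $\mu=(r/k_l)^{1/2}\le1$. For $j\le r$, complete the $\chi_{B,j}$ to an orthogonal transformation of $(z_i^{(j)})_{i\le n}$. This gives $S^{(j)}=n^{-1/2}(V_{l,j}+V_{l,j}')$, where $V_{l,j}'$ is an independent sum of $n-N_l$ centered $\chi^2_1$ variables. Hence $r^{-1/2}T_l^\top S_{[r]}=L_0+L_1$, where

$$
L_0=(rn)^{-1/2}\sum_j|V_{l,j}|,\qquad L_1=(rn)^{-1/2}\sum_jT_l^{(j)}V'_{l,j}.
$$

Given $(V_{l,j})_j$, the variable $L_1$ is a sum of independent centered terms with total variance $v=2(n-N_l)/n\le2$. Lindeberg's replacement argument gives

$$
\mathbb E\sin\big(\kappa(L_0+L_1)\big)\ge e^{-\kappa^2v/2}\,\mathbb E\sin(\kappa L_0)-K\kappa^3(rn)^{-1/2}.
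$$

Comparing second and fourth moments shows that $\mathbb E|V_{l,j}|\ge cN_l^{1/2}$, so $\mathbb EL_0\ge c\mu$. Also $\mathbb EL_0^2\le\mu^2\le\mu$ and $(rn)^{-1/2}\le\mu$. Since $\sin x\ge x-x^2$ for $x\ge0$, the right side is at least $c\mu$ when $\kappa$ is a small enough absolute constant.

Together with (A.8), (A.9) and $r\ge m/32$, this proves Theorem 3. □

For Corollary 1, let $k_*=nm^{-1/(2H)}$, the point at which $\bar\omega$ reaches one. If $k_*\le2m$, the rate in Theorem 3 and the stated rate are both of order one.

Otherwise, the sum in Theorem 3 is of order

$$
mn^{-H}\sum_{k\in\mathbb K\cap[m,k_*]}k^{H-1/2}+(m/k_*)^{1/2}.
$$

For $H<1/2$, the smallest $k$ dominates and gives $m^{1/2+H}n^{-H}$, which is at least $m/\sqrt n$. For $H=1/2$, the number of terms is of order $\log(n/m^2)$, and each equals $m/\sqrt n$. For $H>1/2$, the total is at most a constant times $(m/k_*)^{1/2}\le m/\sqrt n$. □

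### A.5. Proof of Theorem 4

Constants may now depend on the model and on $E$. By monotone approximation, we may assume that the occupation density lies in a fixed interval $[1/L,L]$ on $E$. Note that $\zeta_n^2\ge m$. By Assumption 3(iii) and (iv), we can choose $\epsilon_n=o((\log n)^{-1/2})$ such that

$$
m^{1/2}\zeta_n^4n^{-1/2}\log n+n^{1/2}\sup_{\mathcal X}|h-P^\top b_n^*|=o(\epsilon_n).
$$

*Step 1: linearization.* Put $u_i=(\sigma(U_{t_{i-1}})z_i)^2-h(V_{t_{i-1}})$ and $X_i=n^{-1/2}w_i^2P_iu_i$. Assumptions 1 and 2 hold with $\nu=K\zeta_n^2$, and

$$
\Sigma=\frac2n\sum_iw_i^4h(V_{t_{i-1}})^2P_iP_i^\top .
$$

The maps $wP$ and $w^2P$ are bounded by $\zeta_n$ and are $K\zeta_n^3$-Lipschitz on $\mathbb R$. So $Q$ and $\Sigma$ differ from the corresponding time integrals by $O_p(\zeta_n^4n^{-1/2})=o_p(1)$.

Within $\mathcal X$, the weight equals one outside a set of length $1/(2\zeta_n^2)$. Hence $\int_{\mathcal X}w^4PP^\top dx\succeq I/2$. There is therefore a fixed $\lambda>0$ such that the eigenvalues of $Q$ and $\Sigma$ lie in $[\lambda,1/\lambda]$ on $E$, apart from an event of vanishing probability.

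Write $y_i=h(V_{t_{i-1}})+u_i+\varrho_i$. The Burkholder inequality gives $\|\varrho_i\|_4\le Kn^{-1/2}$. By Itô's formula,

$$
\mathbb E_{i-1}\varrho_i=n\int_{t_{i-1}}^{t_i}\mathbb E_{i-1}\big[2(U_s^{(1)}-U^{(1)}_{t_{i-1}})b^{(1)}(U_s)+h(V_s)-h(V_{t_{i-1}})\big]ds ,
$$

which is at most $K/n$ in absolute value. Thus $\|n^{-1/2}\sum_iw_i^2P_i\varrho_i\|=O_p(\zeta_nn^{-1/2})$.

The approximation error contributes at most $n^{1/2}\|Q\|_S^{1/2}\sup_{\mathcal X}|h-P^\top b_n^*|$ to $n^{1/2}Q(\hat b-b_n^*)$. Using also $\mathbb E_{i-1}(h(V_{t_{i-1}})+u_i)^2=3h(V_{t_{i-1}})^2$, we obtain on $E$

$$
\|n^{1/2}Q(\hat b-b_n^*)-S\|=o_p(\epsilon_n),\qquad \|\widehat\Sigma-\Sigma\|=O_p(\zeta_n^2n^{-1/2}).
\tag{A.10}
$$

*Step 2: coupling.* Apply Theorem 2 with $Y=(m^{1/2}Q^{1/2},\ m^{1/2}\bar\Sigma^{1/2},\ \epsilon_n1_E)$. The Euler scheme gives $\mathcal G^k_t$-measurable approximations of $U_t$ with $L_2$ error at most $K(k/n)^{1/2}$. By (F2) and Step 1 of Section A.3,

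$$
\omega(k)\le Km^{1/2}\zeta_n^3(k/n)^{1/2}+\epsilon_n\|1_E-\mathbb P(E|\mathcal G^k)\|_2 .
$$

The last norm tends to zero as $k/n\to0$, because $1_E$ can be approximated in $L_2$ by Lipschitz functions of finitely many values of $W$. Since $\nu/n\to0$, it follows that $\delta_n=o(\epsilon_n)$.

Denote the resulting copies by $\widetilde Q$, $\widetilde\Sigma$ and $\widetilde E$. Then $\mathbb P(E\setminus\widetilde E)\to0$ and $\mathbb P(\widetilde E)=\mathbb P(E)$, so $\mathbb P(E\triangle\widetilde E)\to0$. On $E$,

$$
\|S-\widetilde\Sigma^{1/2}Z\|+m^{1/2}\|Q-\widetilde Q\|+m^{1/2}\|\widehat\Sigma-\widetilde\Sigma\|=o_p(\epsilon_n).
\tag{A.11}
$$

*Step 3: coverage.* Define

$$
T(Q,A,s)=\sup_{x\in\mathcal X}\frac{|P(x)^\top Q^{-1}s|}{\|A^{1/2}Q^{-1}P(x)\|}.
$$

For matrices with eigenvalues in $[\lambda/2,2/\lambda]$,

$$
|T(Q,A,s)-T(Q',A',s')|\le K\|s-s'\|+K\|s'\|\big(\|Q-Q'\|+\|A-A'\|\big).
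\tag{A.12}
$$

Let $\widehat T=\sup_xn^{1/2}|\hat h(x)-h(x)|/\hat s(x)$ and $\widetilde T=T(\widetilde Q,\widetilde\Sigma,\widetilde\Sigma^{1/2}Z)$. We have $\|Z\|=O_p(m^{1/2})$, and on $E$ the function $\hat s$ is bounded away from zero, apart from an event of vanishing probability. So (A.10)–(A.12) give $\widehat T-\widetilde T=o_p(\epsilon_n)$ on $E$.

Given the copies, $\widetilde T$ is the supremum of the absolute value of a centered Gaussian process with unit variances. For such a supremum, Corollary 2.1 of Chernozhukov et al. (2014) states that

$$
\sup_t\mathbb P(|\widetilde T-t|\le x)\le4x(\mathbb E\widetilde T+1),
$$

with probability and expectation understood conditionally. When the eigenvalues of the copies lie in $[\lambda,1/\lambda]$, the process is $K\zeta_n^3$-Lipschitz in $L_2$. Dudley's bound then gives $\mathbb E\widetilde T\le K(\log n)^{1/2}$. So the conditional distribution function $\widetilde F$ of $\widetilde T$ is $K(\log n)^{1/2}$-Lipschitz.

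It follows that $\widetilde F(\widehat T)=\widetilde F(\widetilde T)+o_p(1)$ on $E$. Next apply (A.12) to the simulated statistic on the event $\{\|Z^*\|\le2m^{1/2}\}$, whose probability tends to one. This shows that, on $E$, its conditional distribution function is uniformly within $o_p(1)$ of $\widetilde F$. Hence $\widetilde F(cv)=1-\alpha+o_p(1)$ on $E$.

Finally, $\widetilde F(\widetilde T)$ is uniform on $[0,1]$ and independent of $\widetilde E$. Therefore

$$
\mathbb P(\{\widehat T\le cv\}\cap E)=\mathbb P(\{\widetilde F(\widetilde T)\le1-\alpha\}\cap\widetilde E)+o(1)=(1-\alpha)\mathbb P(E)+o(1).\qquad\square
$$
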